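# Causal Lifting Outlives Graph Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal lifting transfers the outcome of an intervention between node pairs that are isomorphic in the observed graph. Noisy link formation, however, tends to destroy isomorphisms. We ask whether pairs that *were* isomorphic when the process began remain interchangeable.

We answer this for reinforcing models, in which links encourage further links and the rates at which links appear and disappear lie in $[\lambda,1]$. We require no continuity, locality or reversibility. Our bounds are uniform in the age of the graph and are averaged over one scalar, the overall propensity to link. For fixed $\lambda$, lifting persists in all such models if and only if the stabilizer of a typical pair has only large orbits on the other pairs. For $n$ initially identical nodes, it persists if and only if $\lambda=n^{-o(1)}$. When it persists, the number of interventions needed is governed by the orbits of the initial graph, even if the interventions interfere. The proof also gives a sharp threshold theorem for symmetric attractive spin systems.

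## 1 Introduction

In 1923 Eggenberger and Pólya described an urn in which every drawn ball is returned with another of its colour [8]. Two urns with identical contents settle on different proportions, and their draws look just as if the urns had differed from the start. Feller later stressed how hard it is to tell such true contagion from heterogeneity [9]. The urn remains the standard reason to expect that reinforcement turns early luck into lasting differences.

Cotta, Bevilacqua, Ahmed and Ribeiro [7] bring the distinction between acquired and innate differences to link prediction. Their *causal lifting* says that two pairs in the same automorphism orbit of the observed graph respond alike to a *probe*, such as a recommendation. They point out that observed graphs are nearly asymmetric, and therefore share parameters across orbits. To learn from several probes, they also assume that probes do not interfere.

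An asymmetric graph, however, may have a symmetric past. Consider students and tasks of a few known types, with a link whenever a student has mastered a task. On the first day, all student–task pairs with the same types are isomorphic. A year later every student has a unique record, and lifting on the observed graph says nothing. **Can we still lift along the orbits of the first day?** The urn suggests that we cannot, since each mastered task makes others easier. We show that, under broad conditions, we can.

**Task setup.** A path-dependent process adds and removes links on top of a symmetric initial graph. We observe the result at a later time and want each pair's probability of responding to a probe, *given the observed graph*. We try to predict it from the pair's initial orbit and from whether the pair is currently linked.

**Contributions.** We bound the error of this prediction for every reinforcing model (Theorem 1). We deduce a learning guarantee that needs no non-interference assumption (Corollary 1) and a sharp threshold theorem (Corollary 2). Lower bounds (Theorem 2) show that our general rate is optimal up to doubly logarithmic factors. They also determine when lifting persists (Corollary 3).

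### A Family of Evolving Link Prediction Tasks

Fix an attributed graph $G^{(0)}$ and a set $\mathcal P$ of $N\ge2$ of its non-links, the candidate pairs. Let $\mathcal G$ be a group of node permutations preserving $\mathcal P$. The main case is $\mathcal G=\mathrm{Aut}(G^{(0)})$. A *state* $x\subseteq\mathcal P$ lists the new links, and we identify it with its indicator vector.

A model assigns three functions of the state, $a_p$, $b_p$ and $F_p$, to each $p\in\mathcal P$. Given a *propensity* $\theta\in\mathbb R$, the Markov process $X^\theta_t$ starts from $\varnothing$. In state $x$,

$$
p\notin x\text{ appears at rate }e^{\theta}a_p(x),\qquad p\in x\text{ disappears at rate }e^{-\theta}b_p(x).
$$

A probe of $p$ in state $x$ succeeds with probability $F_p(x)\in[0,1]$. A success replaces $x$ by $x\cup\{p\}$, and a failure changes nothing. As in [7], pairs are updated one at a time. Mechanisms see the past only through the current graph, which is what the invariance assumptions of [7] are designed to ensure.

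**Challenges.** If the mechanisms respect $\mathcal G$, then $F_p(X^\theta_t)$ has the same *law* for all $p$ in an orbit. We need nearly the same *value* on the one graph we observe. There are three obstacles.

1. Mechanisms may be discontinuous and $t$ may be exponential in $N$, so a mean-field equation need not describe the process.
2. The order of updates is random, and the final graph is not monotone in this randomness.
3. The rest of the graph could record a pair's own history and report it back later.

## 2 Existing Literature

**Symmetry in prediction and causal inference.** Besides [7], Rabel and Runge [22] use symmetries of mechanisms to identify causal effects. Huang, Levie and Villar [14] study approximate symmetries obtained by coarsening a fixed graph. We ask whether a symmetry stays useful after the generating process has broken it.

**Reinforcing network models.** The closest results concern ferromagnetic exponential random graphs. These resemble mixtures of Erdős–Rényi graphs [3, 6, 19], or block models when nodes have types [18]. Winstein [25] compares them with Erdős–Rényi graphs in edit distance. On that class, these methods are much more precise than ours. They rely on a Gibbs potential built from fixed subgraph counts. Flip processes [12] need no potential, but use rules of bounded size and are tracked over a limited time. Theorem 1 covers arbitrary monotone rates, with or without a potential, at all times $t\ge1$. It also controls every monotone probe response, however discontinuous.

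**Sharp thresholds.** Symmetry forces sharp thresholds under product measures [15, 11] and under the FKG lattice condition [13]. Attractive dynamics do not in general preserve that condition [17]. Sharpness results for particle systems, such as [2, 1], use spatial locality. To our knowledge, Corollary 2 is the first result of Friedgut–Kalai type for attractive systems with unrestricted interactions.

**Borrowed ideas.** Paying for a discretization with a small change of parameter goes back to Bollobás and Riordan [4] and was used for the contact process in [2]. Domination after independent sprinkling is studied by Broman and Steif [5]. The exponential budgets in Lemma 1 are those of Sellke [24]. Lemma 3 adapts Friedgut's junta argument [10], and Lemma 4 uses an information bound in the style of Russo and Zou [23]. The main new tool is the comparison in Lemma 1, whose cost does not depend on the number of pairs or on how they interact.

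## 3 Persistent Lifting

We call a model *reinforcing with floor* $\lambda\in(0,1]$ if it satisfies three assumptions. Monotonicity is always meant in the weak sense.

**Assumption 1 (Exchangeability).** $a_{gp}(gx)=a_p(x)$ for all $g\in\mathcal G$, and likewise for $b$ and $F$.

**Assumption 2 (Reinforcement).** Each $a_p$ and $F_p$ is increasing in $x$, and each $b_p$ is decreasing.

**Assumption 3 (Floor).** All $a_p$ and $b_p$ take values in $[\lambda,1]$.

Thus $a_p$ may be any increasing function, with values in $[\lambda,1]$, of degrees, common neighbours, path counts or clique sizes. Hard thresholds are allowed.

Write $\mathcal O_p$ for the $\mathcal G$-orbit of $p$ and $\operatorname{avg}_p$ for the average over $\mathcal P$.

**Definition 1 (Lifting bias).** With $X=X_t^\theta$, let

$$
\mathcal B(\theta,t)=\min_w\ \operatorname{avg}_p\mathbb E\big(F_p(X)-w(\mathcal O_p,X_p)\big)^2=\operatorname{avg}_p\mathbb E\operatorname{Var}\big(F_p(X)\mid X_p\big).
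$$

The two expressions agree by Assumption 1. We allow $t=\infty$, which refers to the unique stationary law. We say that lifting *persists* along a sequence of triples $(\mathcal G,\mathcal P,\lambda)$ if $\int_0^1\mathcal B(\theta,t)\,d\theta\to0$, uniformly over reinforcing models and over $t\in[1,\infty]$.

**Definition 2 (Small-orbit fraction).** Let $\zeta(m)$ be the fraction of pairs $p$ whose stabilizer $\mathcal G_p$ has an orbit of size less than $m$ in $\mathcal P\setminus\{p\}$.

For example, let $m\ge3$ and suppose that $G^{(0)}$ has no links and that each node type occurs at least $m+2$ times. Then $\zeta(m)=0$ for $\mathcal G=\mathrm{Aut}(G^{(0)})$.

## 4 Persistent Lifting for Link Prediction

Throughout, $C$ and $c$ denote positive absolute constants and logarithms are natural. For $m\ge21$, put

$$
\varepsilon=\frac{\log(1/\lambda)+\log\log m}{\log m},\qquad \delta=\min\{1,\ \varepsilon+\zeta(m)\}.
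$$

### 4.1 Initial orbits predict probe outcomes at all later times

A *block model* is a random state $Z$ with independent coordinates whose means are constant on $\mathcal G$-orbits. Let $\mathcal D(\theta,t)$ be the minimum of $\mathbb E|X_t^\theta\triangle Z|/N$ over block models $Z$ and couplings.

**Theorem 1 (Persistence of lifting).** *For every reinforcing model with floor $\lambda$, every $m\ge21$ and every $t\in[1,\infty]$,*

i. $\displaystyle\int_0^1\mathcal B(\theta,t)\,d\theta\le C\delta\log(2/\delta)$;

ii. $\displaystyle\int_0^1\mathcal D(\theta,t)\,d\theta\le C\delta$.

In the example with node types and fixed $\lambda$, the bound in (i) is $O((\log\log m)^2/\log m)$. By Markov's inequality, the bias is then small outside a set of propensities of vanishing measure. Outside that set, reinforcement creates almost no acquired differences: the response of a typical pair is nearly fixed by its innate types and its own current status.

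The proof (Appendix B) first traps the process between discrete-time chains whose noise acts monotonically. An influence inequality over all pairs and all times then shows that a pair's response depends almost only on that pair's own noise. Finally, an entropy count shows that the graph has too little spare capacity to store this noise elsewhere.

### 4.2 Persistent lifting tolerates interfering probes

Observe $X=X_t^\theta$ and probe independent uniform pairs $p_1,\dots,p_M$ in immediate succession. Each probe acts on the graph left by the earlier ones. Let $O_j\in\{0,1\}$ be the outcomes.

Partition $\mathcal P$ into *cells* according to $(\mathcal O_p,X_p)$. For a pair $p$ whose cell contains a fraction $\nu$ of all pairs, predict

$$
\widehat F_p=\min\Big\{1,\ \frac1{M\nu}\sum_{j:\ p_j\text{ in the cell of }p}O_j\Big\}.
$$

**Corollary 1 (Learning under interference).** *In the setting of Theorem 1, let $\mathcal G$ have $r$ orbits on $\mathcal P$. If $1\le M\le c\lambda N/\log m$, then*

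$$
\int_0^1\operatorname{avg}_p\mathbb E\big(\widehat F_p-F_p(X^\theta_t)\big)^2\,d\theta\le C\delta\log(2/\delta)+\frac{4r}{M}.
$$

The target $F_p(X_t^\theta)$ is the probability of success had we probed $p$ first, which is the counterfactual query of [7] in this model. The number $r$ counts orbits of the *initial* graph, while the observed graph may have $N$ orbits.

### 4.3 Symmetric attractive systems have sharp thresholds

The proofs apply to any finite set $\mathcal P$ with a group action, so the next statement is not restricted to graphs.

**Corollary 2 (Sharp thresholds).** *In the setting of Theorem 1, suppose that every $\mathcal G$-orbit in $\mathcal P$ has at least $m$ elements. Let $\mathcal A$ be an increasing $\mathcal G$-invariant event, let $0<\nu\le1/3$, and let $\theta,\theta'\in[0,1]$ satisfy $\theta'-\theta\ge C\varepsilon\log(1/\nu)$. If $\mathbb P(X_t^\theta\in\mathcal A)\ge\nu$, then $\mathbb P(X_t^{\theta'}\in\mathcal A)\ge1-\nu$.*

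## 5 Small Orbits, Sparsity and Competition Create Acquired Differences

**Theorem 2 (Limits of persistence).** *In (ii)–(iv), let $n$ exceed an absolute constant. In (ii) and (iii), let $1/n\le\lambda\le2^{-10}$.*

i. *For all $\mathcal G,\mathcal P,m$, some reinforcing model with floor $1$ has $\mathcal B(\theta,t)\ge\zeta(m)/(10m)$ for all $\theta\in[0,1]$ and $t\ge1$.*

ii. *For $\mathbb S_n$ acting on all unordered pairs, some reinforcing model with floor $\lambda$ has $\int_0^1\mathcal B(\theta,\infty)\,d\theta\ge c\,(\log(1/\lambda)/\log n)^2$.*

iii. *For prime $n$, there are an action with $\zeta(n-1)=0$ and a reinforcing model with floor $\lambda$ such that $\int_0^1\mathcal B(\theta,\infty)\,d\theta\ge c\log(1/\lambda)/\log n$.*

iv. *There are an action with $\zeta(n-1)=0$ and a model with floor $1/9$, satisfying every assumption except monotonicity of $a$, such that $\mathcal B(\theta,\infty)\ge c$ for all $\theta\in[0,1]$.*

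By (iii), the bound of Theorem 1(i) for $\zeta(m)=0$ is optimal, in this range of $\lambda$, up to a factor $O((\log\log m)^2)$. The examples in (ii) and (iii) have bias at least $1/7$ on a short interval of propensities. Hence the average over $\theta$ cannot be replaced by a supremum.

The two theorems together answer our question.

**Corollary 3 (When lifting persists).**

i. *For fixed $\lambda$, lifting persists along a sequence of actions if and only if $\zeta(m)\to0$ for every fixed $m$.*

ii. *For $\mathbb S_n$ acting on all unordered pairs, lifting persists as $n\to\infty$ if and only if $\lambda=n^{-o(1)}$.*

## 6 Conclusions

Causal lifting does not need automorphisms of the observed graph. In reinforcing models that are not polynomially sparse, a sufficiently symmetric past is enough, however distant it is, for all but a small set of propensities. The same result limits what structural embeddings can gain in this regime, since acquired structure adds almost nothing to a pair's initial orbit and current status. A substantial gain points to hidden innate types, small stabilizer orbits, sparsity, competition between links, or a nearly critical propensity.

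## A Notation and Background

**Stochastic order.** For random states, $X\preceq Y$ means $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all increasing $\varphi$. By Strassen's theorem, this is equivalent to the existence of a coupling with $X\subseteq Y$. For Markov kernels, $\preceq$ means domination from every starting state.

Products of kernels are read from left to right. A kernel is *monotone* if it maps increasing functions to increasing functions. The order on kernels is preserved under left multiplication by any kernel and right multiplication by a monotone one.

**Attractive processes.** A process is *attractive* if its appearance rates $A_p$ are increasing and its disappearance rates $B_p$ are decreasing. If two attractive processes have the same start and satisfy $A\le A'$ and $B\ge B'$, then $X_t\preceq X'_t$ for all $t$ [16, Theorem III.1.5].

**Batch kernels.** Let $\alpha_p$ be increasing and $\beta_p$ decreasing, with values in $[0,1/2]$. From state $y$, the *batch kernel* with these parameters includes each $p$ in the next state independently, with probability

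$$
P_p(y)=\begin{cases}\alpha_p(y),&p\notin y,\\ 1-\beta_p(y),&p\in y.\end{cases}
$$

Each $P_p$ is increasing, so batch kernels are monotone.

**Hypercontractivity.** A function of independent finite-valued variables $\omega_i$ has an orthogonal Efron–Stein decomposition $f=\sum_If_I$. Conditional expectation given a set of variables keeps exactly the terms with $I$ inside that set. If $\mathbb E_i$ averages over $\omega_i$, then $\nabla_if:=f-\mathbb E_if=\sum_{I\ni i}f_I$.

Suppose that every value of every $\omega_i$ has probability at least $\mu$. The General Hypercontractivity Theorem [20, Chapter 10] gives $\sum_I(\sqrt\mu/3)^{|I|}\|f_I\|_2^2\le\|f\|_{4/3}^2$. Hence, for every real $d>0$,

$$
\sum_{|I|\le d}\|f_I\|_2^2\le(3/\sqrt\mu)^{d}\,\|f\|_{4/3}^2.\tag{1}
$$

## B Persistent Lifting for Link Prediction

### B.1 Comparing sequential and batch updates

A sequential process can react to a new link at once, while a batch kernel reacts only at its next step. We compensate by giving the batch chain a sparse random set of extra links, arranged to contain every link that the sequential process is about to create.

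**Lemma 1.** *Let $0<\tau\le1/100$, and let $T$ be the time-$\tau$ kernel of an attractive process with rates $A_p,B_p\le8$. Put $q=1-e^{-16\tau}$. Let the kernel $S^+$ add, and $S^-$ remove, each pair independently with probability $q$. Let $Q$ be a batch kernel. For every integer $K\ge1$:*

i. *If $\alpha\ge\tau A+512\tau^2$ and $\beta\le\tau B-512\tau^2$, then $T^KS^+\preceq S^+Q^K$.*

ii. *If $\alpha\le\tau A-512\tau^2$ and $\beta\ge\tau B+512\tau^2$, then $S^-Q^K\preceq T^KS^-$.*

*Proof.* Part (ii) is part (i) for the complemented states. For (i) it suffices to treat $K=1$, because induction then gives

$$
T^KS^+\preceq T^{K-1}S^+Q\preceq S^+Q^K.
$$

Fix the starting state $x$. All the auxiliary variables introduced below are independent.

*Construction of the process.* Give each pair an up-clock and a down-clock, each a unit-intensity Poisson process on $[0,\tau]\times[0,8]$. A point $(s,z)$ of the up-clock adds $p$ if $z\le A_p(X_{s-})$. A point of the down-clock removes $p$ if $z\le B_p(X_{s-})$.

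We make one exception. The *first* appearance of a pair $p\notin x$ occurs when

$$
I_p(s)=\int_0^sA_p(X_u)\,du
$$

reaches a budget $\xi_p\sim\mathrm{Exp}(1)$, and the clocks of $p$ are ignored until then. By memorylessness, $X$ has the prescribed rates.

Let $V=x\cup\{p\notin x:\xi_p\le16\tau\}$. It has law $S^+(x,\cdot)$. Since $I_p(\tau)\le8\tau$, for all $s\le\tau$ we have

$$
X_s\subseteq V,\qquad A_p(X_s)\le A_p(V),\qquad B_p(X_s)\ge B_p(V).\tag{2}
$$

*Construction of the final sprinkling.* Call $p\notin x$ *idle* if it never appears during $[0,\tau]$. Given the trajectory of $X$, the residual budgets $\xi_p-I_p(\tau)$ of the idle pairs are independent $\mathrm{Exp}(1)$ variables.

To see this, fix $E\subseteq\mathcal P\setminus x$ and let $X^E$ be the process with the budgets in $E$ set to infinity. It is independent of $(\xi_p)_{p\in E}$. The idle set of $X$ is $E$ exactly when the idle set of $X^E$ is $E$ and each $\xi_p$, $p\in E$, exceeds its integrated rate along $X^E$. On that event $X=X^E$, so memorylessness proves the claim.

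Take coins $R_p\sim\mathrm{Bernoulli}(32\tau)$ and $R'_p\sim\mathrm{Bernoulli}(q)$, and set

$$
S_p=\begin{cases}\mathbf 1\{\xi_p-I_p(\tau)\le16\tau\},&p\text{ is idle and }R_p=0,\\ R'_p,&\text{otherwise.}\end{cases}
$$

Given the trajectory and the coins $R_p$, the $S_p$ are independent $\mathrm{Bernoulli}(q)$ variables. Therefore $W=X_\tau\cup S$ has law $(TS^+)(x,\cdot)$.

*Domination.* We define a state $W'$ in three cases. In each case (2) and $I_p(\tau)\le8\tau$ give $W_p\le W'_p$. Probabilities are conditional on $V$.

* If $p\notin V$, put $W'_p=1$ exactly when $\xi_p\le16\tau+\tau A_p(V)$ or $R_p=R'_p=1$. This has probability at most $\tau A_p(V)+512\tau^2\le\alpha_p(V)$.

* If $p\in V\setminus x$, put $W'_p=0$ exactly when $\xi_p>8\tau$, $R_p=1$ and $R'_p=0$. This has probability
$$\frac{32\tau\,e^{-16\tau}}{1+e^{8\tau}}\ge8\tau\ge\beta_p(V).$$

* If $p\in x$, put $W'_p=0$ exactly when its up-clock is empty, its down-clock has a point of height at most $B_p(V)$, and $R'_p=0$. This has probability
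$$e^{-24\tau}\big(1-e^{-\tau B_p(V)}\big)\ge\tau B_p(V)-224\tau^2\ge\beta_p(V).$$

Conditioning on $V$ restricts each budget separately, and $W'_p$ depends only on $V$ and on the variables attached to $p$. So, given $V$, the coordinates of $W'$ are independent with means at most $P_p(V)$. The law of $W$ is therefore dominated by $(S^+Q)(x,\cdot)$. ∎

For the rest of Appendix B, fix a reinforcing model, $m\ge21$ and a finite $t\ge1$. The case $t=\infty$ of each result follows by letting $t\to\infty$, because the quantities being bounded are bounded continuous functions of the law of $X_t^\theta$. Put

$$
\eta=\frac1{\log m},\qquad\gamma=\frac{\lambda\eta}2,\qquad K=\Big\lceil\frac{10^5t}{\lambda\eta}\Big\rceil,\qquad\tau=\frac tK,\qquad K_0=\Big\lceil\frac{32}\lambda\Big\rceil.
$$

Then

$$
\eta\le\min\{1/3,\varepsilon\},\qquad\tfrac12\,10^{-5}\lambda\eta\le\tau\le10^{-5}\lambda\eta,\qquad K_0\tau\le\eta/1000.
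$$

Round $a$ and $b$ up to multiples of $\gamma$, obtaining $\bar a$ and $\bar b$. This preserves monotonicity and exchangeability, and it increases each value by a factor of at most $e^{\eta/2}$. For $\theta\in[0,2]$, let $Q_\theta$ be the batch kernel with

$$
\alpha=\tau e^\theta\bar a,\qquad\beta=\tau e^{-\theta}\bar b.
$$

Realize its chain using independent uniform variables $U_{p,k}$ on $[0,1]$:

$$
Y^{(0)}=\varnothing,\qquad Y^{(k)}_p=\mathbf 1\{U_{p,k}\le P_p(Y^{(k-1)})\}.
$$

Write $Y^\theta=Y^{(K+K_0)}$.

**Lemma 2.** *Let $S$ contain each pair independently with probability $q=1-e^{-16\tau}$, independently of $X_t^\theta$. For $\theta\in[0,1]$,*

$$
X_t^\theta\cup S\ \preceq\ Y^{\theta+\eta}\ \preceq\ X_t^{\theta+3\eta}.
$$

*Proof.* For propensities in $[0,2]$, all rates lie in $[\lambda/8,8]$. Multiplying such a rate by $e^{\eta}$ or by $e^{-\eta/2}$ changes it by at least $\lambda\eta/32\ge512\tau$. Hence $Q=Q_{\theta+\eta}$ satisfies the hypothesis of Lemma 1(i) for the process $X^\theta$, and that of Lemma 1(ii) for $X^{\theta+2\eta}$.

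By Lemma 1(i), $X^\theta_t\cup S$ is dominated by $K$ steps of $Q$ started from $S$. For the first inequality it remains to show that $S\preceq Y^{(K_0)}$.

We have $\alpha\ge\tau\lambda$ and $\beta\le2\tau$. Thus $p\in Y^{(K_0)}$ whenever one of its first $K_0$ uniforms is at most $\tau\lambda$ and none exceeds $1-2\tau$. These events are independent over $p$, and each has probability

$$
(1-2\tau)^{K_0}-(1-2\tau-\tau\lambda)^{K_0}\ge K_0\tau\lambda(1-3K_0\tau)\ge16\tau\ge q.
$$

For the second inequality, $S^-$ fixes $\varnothing$ and only removes links. Lemma 1(ii) therefore gives $Y^{\theta+\eta}\preceq X^{\theta+2\eta}_{t+K_0\tau}$. The right side has the time-$t$ law of the process whose rates are all multiplied by $1+K_0\tau/t\in[1,e^\eta]$. That process has appearance rates at most $e^{\theta+3\eta}a$ and disappearance rates at least $e^{-\theta-3\eta}b$. The comparison in Appendix A finishes the proof. ∎

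### B.2 Noise on large orbits has little effect

Fix $\theta\in[0,2]$. Every threshold $P_p(y)$ has the form $j\tau\gamma e^\theta$ or $1-j\tau\gamma e^{-\theta}$, with $1\le j\le\lceil1/\gamma\rceil$. These numbers cut $[0,1]$ into intervals of length at least

$$
\mu=\tau\gamma/8\ge c(\lambda\eta)^2.
$$

Let $\omega_{p,k}$ be the interval containing $U_{p,k}$, and let $\omega_p=(\omega_{p,k})_k$. The state $Y^\theta$ is a function of these variables.

**Lemma 3.** *Let $\varphi$ be an increasing $[0,1]$-valued function invariant under a subgroup $\mathcal H\le\mathcal G$. Let $D$ be the set of pairs whose $\mathcal H$-orbit has fewer than $m$ elements. Then*

$$
\mathbb E\operatorname{Var}\big(\varphi(Y^\theta)\mid(\omega_p)_{p\in D}\big)\le C\varepsilon\,\frac{d}{d\theta}\mathbb E\varphi(Y^\theta).
$$

*Proof.* Put $f=\varphi(Y^\theta)$. For $i=(p,k)$, let $J_i=\mathbb E|\nabla_if|$, and let $J=\sum_iJ_i$.

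Let $f_i^1\ge f_i^0$ be the values of $f$ when update $i$ is forced to give $1$ or $0$, with all other uniforms unchanged. Write $P_i=P_p(Y^{(k-1)})$. Then

$$
f=f_i^0+\mathbf 1\{U_i\le P_i\}(f_i^1-f_i^0),
$$

and $P_i,f_i^0,f_i^1$ do not depend on $U_i$. Hence $J_i=2\,\mathbb E[P_i(1-P_i)(f_i^1-f_i^0)]$.

Give each update its own copy $\theta_i$ of $\theta$. The partial derivative of $\mathbb Ef$ in $\theta_i$ is $\mathbb E[(\partial_{\theta_i}P_i)(f_i^1-f_i^0)]$. Here $\partial_{\theta_i}P_i$ equals $P_i$ if $p\notin Y^{(k-1)}$ and $1-P_i$ otherwise. Both are at least $P_i(1-P_i)$, so the chain rule gives

$$
J\le2\,\frac d{d\theta}\mathbb Ef.\tag{3}
$$

Put $L=3/\sqrt\mu$ and $d=\log m/(4\log L)$. Then $L^d=m^{1/4}$, $d\le\log m$ and $1/d\le C\varepsilon$. If $J>d$, the conditional variance is at most $1\le J/d$, and (3) finishes the proof. So assume $J\le d$.

The expected conditional variance is the sum of $\|f_I\|_2^2$ over the sets $I$ that contain some $(p,k)$ with $p\notin D$. Since $|\nabla_if|\le1$, the sets with $|I|>d$ contribute at most

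$$
\frac1d\sum_i\|\nabla_if\|_2^2\le\frac Jd\le C\varepsilon J.
$$

By exchangeability, $J_{(gp,k)}=J_{(p,k)}$ for $g\in\mathcal H$. Thus $J_{(p,k)}\le J/m$ for $p\notin D$. Apply (1) to each corresponding $\nabla_if$, using $\|\nabla_if\|_{4/3}^2\le J_i^{3/2}$. The sets with $|I|\le d$ contribute at most

$$
L^d\sum_{i=(p,k):\,p\notin D}J_i^{3/2}\le m^{1/4}J\sqrt{J/m}\le m^{-1/4}\sqrt{\log m}\,J\le C\varepsilon J.
$$

Now use (3). ∎

### B.3 The graph cannot store private histories

Let $h$ denote the binary entropy function.

**Lemma 4.** *Let $(\omega_p)_{p\in\mathcal P}$ be independent finite-valued variables, let $Y$ be a state determined by them, and let the functions $F_p$ take values in $[0,1]$. Put*

$$
v_F=\operatorname{avg}_p\mathbb E\operatorname{Var}(F_p(Y)\mid\omega_p),\qquad v_Y=\operatorname{avg}_p\mathbb E\operatorname{Var}(Y_p\mid\omega_p),
$$

*and $Z_p=\mathbf 1\{\mathbb E[Y_p\mid\omega_p]\ge1/2\}$. Then $\operatorname{avg}_p\mathbb P(Y_p\ne Z_p)\le2v_Y$, and*

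$$
\operatorname{avg}_p\mathbb E\operatorname{Var}(F_p(Y)\mid Y_p)\le2v_F+2v_Y+2h(2v_Y).
$$

*Proof.* The first claim follows from $\min\{u,1-u\}\le2u(1-u)$. Since $2v_Y\le1/2$, subadditivity of entropy and concavity of $h$ give

$$
H(Y\mid Z)\le\sum_ph\big(\mathbb P(Y_p\neq Z_p)\big)\le Nh(2v_Y).\tag{4}
$$

Let $\bar F_p=\mathbb E[F_p(Y)\mid\omega_p]$ and $w_p(z)=\mathbb E[\bar F_p\mid Z_p=z]$, with value $0$ if the condition has probability zero. Put $\Xi_p=\bar F_p-w_p(Z_p)$. Given $Z$, the $\Xi_p$ are independent and centred, and each lies in an interval of length one.

For a fixed state $y$, set

$$
\phi_p(y)=F_p(y)-w_p(Z_p),\qquad\Lambda(y)=\sum_p\big(2\phi_p(y)\Xi_p-\tfrac12\phi_p(y)^2\big).
$$

Hoeffding's lemma gives $\mathbb E[e^{\Lambda(y)}\mid Z]\le1$. With $\pi(y)=\mathbb P(Y=y\mid Z)$, it follows that

$$
\mathbb E\big[\pi(Y)e^{\Lambda(Y)}\big]\le\mathbb E\sum_y\pi(y)e^{\Lambda(y)}\le1.
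$$

Jensen's inequality now gives $\mathbb E\Lambda(Y)\le H(Y\mid Z)$.

We have $2\phi\,\Xi\ge\phi^2-(\phi-\Xi)^2$ and $\phi_p(Y)-\Xi_p=F_p(Y)-\bar F_p$. Together with (4), this yields

$$
\operatorname{avg}_p\mathbb E\big(F_p(Y)-w_p(Z_p)\big)^2\le2v_F+2h(2v_Y).
$$

Replacing $w_p(Z_p)$ by $w_p(Y_p)$ increases the left side by at most $\operatorname{avg}_p\mathbb P(Y_p\ne Z_p)\le2v_Y$. ∎

### B.4 Proof of Theorem 1

Put

$$
\Phi(\theta)=\operatorname{avg}_p\mathbb E\big[F_p(X^\theta_t)+(X^\theta_t)_p\big]\in[0,2],\qquad\Delta(\theta)=\Phi(\theta+3\eta)-\Phi(\theta).
$$

Then

$$
\int_0^1\Delta=\int_1^{1+3\eta}\Phi-\int_0^{3\eta}\Phi\le6\eta\le6\delta.\tag{5}
$$

For $\theta\in[0,1]$, use Lemma 2 to couple $X=X_t^\theta$ and $Y=Y^{\theta+\eta}$ so that $X\subseteq Y$. The same lemma gives

$$
\operatorname{avg}_p\mathbb E\big[(F_p(Y)-F_p(X))+(Y_p-X_p)\big]\le\Delta(\theta),\tag{6}
$$

where both differences are nonnegative.

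Let $v_F(\theta)$, $v_Y(\theta)$ and $Z$ be as in Lemma 4 for this $Y$. For each pair $p$ not counted by $\zeta(m)$, apply Lemma 3 with $\mathcal H=\mathcal G_p$, so that $D=\{p\}$. Use it once with $\varphi=F_p$ and once with $\varphi(y)=y_p$. Each derivative integrates to at most $1$. For the remaining pairs, bound the variances by $1/4$. Since also $v_F,v_Y\le1/4$, we obtain

$$
\int_0^1(v_F+v_Y)\,d\theta\le C\delta.\tag{7}
$$

**i.** For any $w:\{0,1\}\to[0,1]$, considering the cases $X_p=Y_p$ and $X_p\ne Y_p$ gives

$$
\big(F_p(X)-w(X_p)\big)^2\le\big(F_p(Y)-w(Y_p)\big)^2+2\big(F_p(Y)-F_p(X)\big)+(Y_p-X_p).
$$

By (6) and Lemma 4,

$$
\mathcal B(\theta,t)\le2v_F+2v_Y+2h(2v_Y)+2\Delta.
$$

Concavity of $h$, the bound $h(u)\le u\log(e/u)$ and (7) give $\int_0^1h(2v_Y)\,d\theta\le C\delta\log(2/\delta)$. The other terms are bounded by (5) and (7).

**ii.** Each $Z_p$ is a function of $\omega_p$, and by exchangeability its law is constant along orbits. So $Z$ is a block model. Lemma 4 and (6) give $\mathcal D(\theta,t)\le2v_Y+\Delta$. Integrate, using (5) and (7). ∎

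### B.5 Proof of Corollary 1

Generate $O_j$ by comparing a fresh uniform variable with the current success probability of $p_j$. Compare the same variable with $F_{p_j}(X)$ to get an outcome $\widetilde O_j\le O_j$ that is free of interference.

Before probe $j$, the state is contained in $X\cup\{p_1,\dots,p_{j-1}\}$. The pair $p_j$ is independent of $X$ and of the earlier pairs. Therefore

$$
\mathbb P(O_j\ne\widetilde O_j)\le\iota:=\operatorname{avg}_p\mathbb E\big[F_p(X\cup\{p_1,\dots,p_M\})-F_p(X)\big].
$$

Extend the sequence $(p_j)$ and take an independent $\Pi\sim\mathrm{Poisson}(16\tau N)$. Then $\{p_1,\dots,p_\Pi\}$ has the law of the set $S$ in Lemma 2. For $c\le8\cdot10^{-5}$ we have $M\le16\tau N$. A Poisson variable with integer mean $M$ has median $M$, so $\mathbb P(\Pi\ge M)\ge1/2$. Monotonicity and Lemma 2 give

$$
\iota\le2\operatorname{avg}_p\mathbb E\big[F_p(X\cup S)-F_p(X)\big]\le2\Delta(\theta).
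$$

Define $\widetilde F_p$ like $\widehat F_p$, using the outcomes $\widetilde O_j$. Then

$$
\operatorname{avg}_p\mathbb E(\widehat F_p-\widetilde F_p)^2\le\operatorname{avg}_p\mathbb E|\widehat F_p-\widetilde F_p|\le\iota.
$$

Let $F^\circ_p$ be the mean of $F_{p'}(X)$ over the pairs $p'$ in the cell of $p$. Given $X$, the estimate $\widetilde F_p$ before truncation has mean $F_p^\circ$ and variance at most $1/(M\nu)$. Truncation cannot increase its error. There are at most $2r$ cells, so

$$
\operatorname{avg}_p\mathbb E(\widetilde F_p-F_p^\circ)^2\le2r/M.
$$

Cell means minimize squared error among predictions that are constant on cells. Hence $\operatorname{avg}_p\mathbb E(F_p(X)-F_p^\circ)^2\le\mathcal B(\theta,t)$. By orthogonality within cells and $(u+v)^2\le2u^2+2v^2$, the total error is at most

$$
\mathcal B(\theta,t)+4\Delta(\theta)+4r/M.
$$

Integrate, using Theorem 1(i) and (5). ∎

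### B.6 Proof of Corollary 2

Let $\psi(s)=\mathbb P(Y^s\in\mathcal A)$. Lemma 3, with $\mathcal H=\mathcal G$ and $D=\varnothing$, gives $\psi(1-\psi)\le C_1\varepsilon\psi'$ for an absolute constant $C_1$. So $\psi$ is increasing, and its log-odds have slope at least $1/(C_1\varepsilon)$ wherever they are finite.

Lemma 2 gives $\psi(\theta+\eta)\ge\nu$. If $C\ge2C_1+3$, then $\theta'-\theta-3\eta\ge2C_1\varepsilon\log(1/\nu)$, and therefore $\psi(\theta'-2\eta)\ge1-\nu$. Lemma 2 at $\theta'-3\eta$ gives $\mathbb P(X_t^{\theta'}\in\mathcal A)\ge\psi(\theta'-2\eta)$. ∎

## C Acquired Differences

### C.1 Proof of Theorem 2

**i.** Take $a=b=1$. Links are then independent with a common density

$$
\rho=\frac{1-e^{-2t\cosh\theta}}{1+e^{-2\theta}},
$$

and $\rho(1-\rho)\ge1/10$ for $\theta\in[0,1]$ and $t\ge1$.

In each $\mathcal G$-orbit counted by $\zeta(m)$, choose a pair $p$ and a $\mathcal G_p$-orbit $D_p\subseteq\mathcal P\setminus\{p\}$ of size less than $m$. Put $D_{gp}=gD_p$, which is well defined. Let $F_p(x)=|x\cap D_p|/|D_p|$ for these pairs, and $F_p=0$ for the others. Each counted pair has conditional variance $\rho(1-\rho)/|D_p|\ge1/(10m)$.

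**A common step for ii and iii.** Let $\mathcal G$ be transitive on $\mathcal P$. Let $\mathcal K_p$ be a family of $\ell$-element subsets of $\mathcal P\setminus\{p\}$, with $\mathcal K_{gp}=g\mathcal K_p$. Let $F_p(x)$ indicate that $x$ contains a member of $\mathcal K_p$. Write $\psi(\rho)$ for the mean of $F_p$ under independent links of density $\rho$. Suppose that

$$
\psi(8\lambda)<1/2<\psi(1/2).\tag{8}
$$

Choose $\rho_*\in(8\lambda,1/2)$ with $\psi(\rho_*)=1/2$. Take $b=1$ and $a=e^{-2}\rho_*/(1-\rho_*)\in[\lambda,1]$. For $\theta\in[0,1]$, the stationary links are independent with a density $\rho$ satisfying $\rho_*e^{-2(1-\theta)}\le\rho\le\rho_*$.

Thin a sample of density $\rho_*$ down to density $\rho$. A given $\ell$-set of links survives with probability $(\rho/\rho_*)^\ell$, so $\psi(\rho)\ge\frac12(\rho/\rho_*)^\ell$. Hence $\psi(\rho)\in[1/(2e),1/2]$ for $\theta\in[1-1/(2\ell),1]$.

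The function $F_p$ does not depend on $x_p$. On this interval, therefore, $\mathcal B(\theta,\infty)=\psi(\rho)(1-\psi(\rho))\ge1/7$, and

$$
\int_0^1\mathcal B(\theta,\infty)\,d\theta\ge\frac1{14\ell}.\tag{9}
$$

Put $s=\log n/\log(1/\lambda)$. The range of $\lambda$ gives $1\le s\le\frac1{10}\log_2n$ and $8\lambda\le\sqrt\lambda$.

**ii.** Let $k=\lceil4s\rceil\le5s$. For each set of $k$ nodes outside $p$, put into $\mathcal K_p$ the set of all pairs, other than $p$, on these nodes and the endpoints of $p$. Thus $\ell=k(k+3)/2$. A union bound gives

$$
\psi(8\lambda)\le n^k\lambda^{k(k+3)/4}\le\lambda^{3k/4}<1/2.
$$

At density $1/2$, take $k$ disjoint groups of $\lfloor(n-2)/k\rfloor$ nodes outside $p$. From each group in turn, pick a node adjacent to both endpoints of $p$ and to all earlier picks. Since $2^k\le\sqrt n$, this fails with probability at most

$$
k\exp\!\big(-\lfloor(n-2)/k\rfloor/(2\sqrt n)\big)=o(1).
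$$

So (8) holds, and (9) gives the bound $c/s^2$.

**iii.** Let $\mathcal P$ consist of the pairs $(u,v)$ between $n$ users and the items $v\in\mathbb Z_n$. Let $\mathcal G$ act by all permutations on users and all invertible affine maps on items. The stabilizer of a pair has orbits of sizes $n-1$, $n-1$ and $(n-1)^2$ on the other pairs.

Put $\ell=\lceil5s\rceil\le6s$. Let $\mathcal K_{(u,v)}$ consist of the sets $\{u\}\times E$, where $E$ is an arithmetic progression of $\ell$ distinct items avoiding $v$. Then

$$
\psi(8\lambda)\le n^2\lambda^{\ell/2}\le n^{-1/2}.
$$

The family has $\lfloor(n-1)/\ell\rfloor$ disjoint members, and $2^\ell\le n^{0.6}$. Hence $\psi(1/2)=1-o(1)$. So (8) holds, and (9) gives the bound $c/s$.

**iv.** Let $\mathcal P$ join $n$ users to $2n$ items, of which $n$ have type $+1$ and $n$ have type $-1$. Let $\mathcal G$ permute the users and each item type separately. Then $\zeta(n-1)=0$.

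Let $d_u(x)$ be the sum of the types of the items linked to $u$. For $p=(u,v)$, set

$$
b_p=\frac13,\qquad a_p(x)=\frac{\cosh d_u(x\cup\{p\})}{3\cosh d_u(x\setminus\{p\})}\in\Big[\frac1{3e},\frac e3\Big]\subset\Big[\frac19,1\Big].
$$

Let $F_p(x)$ be the fraction of the type $+1$ items that are linked to $u$. This is increasing in $x$.

By detailed balance, the stationary weight of $x$ is proportional to $e^{2\theta|x|}\prod_u\cosh d_u(x)$. Expand each hyperbolic cosine into its two exponentials, which have equal total mass. Under the resulting law, users draw independent uniform signs $\sigma_u$. Given the signs, links are independent, and $(u,v)$ has log-odds $2\theta+\sigma_u\,\mathrm{type}(v)$.

Thus $F_p$ is within $n^{-1/2}$ in $L^2$ of $(1+e^{-2\theta-\sigma_u})^{-1}$. For $\theta\in[0,1]$, the two values of this expression differ by at least an absolute constant. All log-odds lie in $[-1,3]$, so both signs keep probability bounded below after conditioning on $X_p$. Hence $\mathcal B(\theta,\infty)\ge c$ for large $n$. ∎

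### C.2 Proof of Corollary 3

**i.** Suppose that $\zeta(m)\to0$ for each $m$. Apply Theorem 1(i) with $m$ fixed, pass to the limit along the sequence, and then let $m\to\infty$. The converse follows from Theorem 2(i), since a model with floor $1$ also has floor $\lambda$.

**ii.** The stabilizer of a pair has orbits of sizes $2(n-2)$ and $\binom{n-2}2$ on the other pairs, so $\zeta(n)=0$ for $n\ge6$. If $\lambda=n^{-o(1)}$, apply Theorem 1(i) with $m=n$.

Otherwise $\lambda\le n^{-\kappa}$ along a subsequence, for some fixed $\kappa\in(0,1]$. Theorem 2(ii), with floor $n^{-\kappa}$, gives admissible models whose integrated bias is at least $c\kappa^2$. ∎

## D Limitations and Possible Extensions

Our guarantees are asymptotic and converge slowly, which Theorem 2 shows to be unavoidable for arbitrary mechanisms. The exceptional propensities depend on the model and on $t$. Errors are averaged over uniformly chosen pairs, so policies that concentrate on rare pairs are not covered. We also require the evolving links to start from the empty state, with the links of $G^{(0)}$ held fixed.

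For the particular group $\mathbb S_n$ and a fixed small floor, we place the worst-case integrated bias between $(\log n)^{-2}$ and $(\log n)^{-1+o(1)}$, up to constants, but we do not determine the exponent. For monotone graph properties under independent links, the corresponding threshold exponent is $2$ [21]. We do not know whether path dependence can lower it.
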